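# Storage Capacity of an Associative Memory Model with Synaptic Delay and Pruning: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miyoshi and Okada studied a synchronous network that stores a sequence of random binary patterns by correlation learning, has $L$ delay steps of equal strength, and keeps a fraction $1/L$ of its synapses. They found that, as $L\to\infty$, the storage capacity tends to $2/\pi$ under random pruning and grows as $(4/\pi)\ln L$ under systematic pruning. Their derivation assumes Gaussian noise, solves a covariance recursion by Fourier transformation, and relies on numerically fitted exponents. In this paper both laws are proved by one argument. We describe the cross-talk by a linear recursion for one vector. The triangle inequality then gives upper and lower bounds on the capacity for every $L$, and their ratio tends to one. The recursion itself is proved from the microscopic model. Throughout, the sequence is cyclic, recall starts on it, and the number of neurons tends to infinity before time does.

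**Keywords:** associative memory, delay, synaptic pruning, storage capacity, method of moments

## 1 Introduction

Pruning a correlation-type memory acts much like adding noise to its weights, as Sompolinsky observed [1]. Under extreme random dilution, the capacity per synapse is $2/\pi$ [2]. Chechik et al. [3] proposed removing the weakest synapses instead, and Mimura et al. [4] found that the capacity per synapse then diverges logarithmically.

Miyoshi and Okada [5] combined pruning with $L$ delay steps, so that the number of synapses stays fixed. They obtained

$$
\alpha_C\to\frac2\pi\quad\text{(random pruning)},\qquad
\alpha_C\sim\frac4\pi\ln L\quad\text{(systematic pruning)}. \tag{1}
$$

They start from the Gaussian hypothesis of statistical neurodynamics [6] and the two-time covariance equations of Yanai and Kim [7]. They assume a steady state and express its cross-talk variance as an integral by Fourier transformation [8]. They then neglect this integral because numerical fits give it the orders $L^{1.45}$ and $L^{1.33}$. Sequence networks without delay have also been solved by path integrals [9, 10, 11]. We know of no earlier rigorous proof of (1).

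In this paper we bound the cross-talk instead of computing it. Its standard deviation is the length of a vector that obeys a linear recursion, and a short induction controls this length. Pruning enters through a single number, so the two types are treated together. No steady state, Fourier integral or numerical input is needed. This argument occupies Sections 2 and 3.

The appendices prove the Gaussian law that [5] assumes. They borrow tree expansions and polynomial approximation from the theory of message passing [12, 13], where the role of cactus graphs is well known [14]. The orthogonal expansion of the weights follows work on random kernel matrices [15]. No theorem from these papers is used.

## 2 Delayed Network

### 2.1 Model

There are $N$ neurons and $p=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$, whose components are independent fair signs. Pattern indices are taken modulo $p$. The network starts from $x^t=\xi^t$ for $-L<t\le0$ and evolves by

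$$
x^t=\operatorname{sgn}(u^t),\qquad u^t=\sum_s J^{t-s}x^s\qquad(t\ge1).
$$

Here and below, $\sum_s$ runs over $t-L\le s<t$. The weights are

$$
J^d_{ij}=\frac{\sqrt p}{N}\,b^d_{ij}\,
f\Big(\frac1{\sqrt p}\sum_\mu\xi_i^{\mu+d}\xi_j^\mu\Big),\qquad 1\le d\le L. \tag{2}
$$

The diagonal weights may be kept or set to zero. Let $Z$ denote a standard Gaussian variable. We make two assumptions, which both types of pruning satisfy.

- The $b^d_{ij}$ are independent copies of a bounded variable $b$ with $Eb=1$, independent of the patterns.
- The function $f$ is odd, is a linear function plus a function of bounded variation, and is normalized by $E[Zf(Z)]=1$.

The *noise factor* of the pruning is

$$
\kappa=E[b^2]\,E[f(Z)^2].
$$

The Cauchy–Schwarz inequality gives $\kappa\ge1$.

### 2.2 Dynamics of the Macroscopic Order Parameters

Let $e_s$, $s>-L$, be orthonormal vectors. For $t\le0$ put $m_t=1$, $U_t=0$ and $g_t=0$. For $t\ge1$ put

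$$
a_t=\sum_s m_s,\qquad g_t=\sum_s(e_s+U_sg_s),\qquad
\sigma_t^2=\alpha\big((\kappa-1)L+\|g_t\|^2\big), \tag{3}
$$

$$
m_t=\operatorname{erf}\Big(\frac{a_t}{\sqrt2\,\sigma_t}\Big),\qquad
U_t=\sqrt{\frac2\pi}\,\frac1{\sigma_t}\exp\Big(-\frac{a_t^2}{2\sigma_t^2}\Big). \tag{4}
$$

**Proposition.** *For each fixed $t$, the overlap $N^{-1}\xi^t\cdot x^t$ tends to $m_t$ in probability as $N\to\infty$.*

The proof is in Appendices A and B. The equations can be read as follows. The signal is $a_t$. Each earlier state contributes fresh cross-talk $e_s$ and passes on the cross-talk $g_s$ that it received, multiplied by its susceptibility $U_s$. Pruning adds the variance $\alpha(\kappa-1)$ for each delay step.

The storage capacity is the critical loading rate for recall:

$$
\alpha_C=\sup\{\alpha:\ \liminf_{t\to\infty}m_t>0\}.
$$

### 2.3 Storage Capacity by the Triangle Inequality

**Theorem.** *For the model of Section 2.1 and every $L\ge1$,*

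$$
\frac{2L}{\pi\kappa}\exp\big(-4\kappa^{-1/3}\big)\ \le\ \alpha_C\ \le\ \frac{2L}{\pi\kappa}. \tag{5}
$$

*Proof.* Put

$$
\lambda=\sqrt{\frac{2L}{\pi\kappa\alpha}},\qquad
\lambda_t=\sqrt{\frac2\pi}\,\frac L{\sigma_t}
=\lambda\Big(1+\frac{\|g_t\|^2/L-1}{\kappa}\Big)^{-1/2}.
$$

The coordinates of $g_t$ are nonnegative, and $L$ of them are at least $1$. Hence $\lambda_t\le\lambda$.

For the upper bound, let $\lambda<1$. Since $\operatorname{erf}(y/\sqrt2)\le\sqrt{2/\pi}\,y$ for $y\ge0$, we have $m_t\le\lambda L^{-1}\sum_sm_s$. Thus $m_t\to0$.

For the lower bound, we must show that recall succeeds whenever $\ell:=\ln\lambda\ge2\kappa^{-1/3}$. Put $y=2\sqrt\ell$ and $m_*=\operatorname{erf}(y/\sqrt2)>0$. By Jensen's inequality,

$$
m_*=\sqrt{\frac2\pi}\,y\int_0^1\lambda^{-2v^2}dv\ \ge\ \sqrt{\frac2\pi}\,y\,\lambda^{-2/3}. \tag{6}
$$

We prove by induction that

$$
\|g_t\|\le\frac{\sqrt L}{1-1/\lambda},\qquad m_t\ge m_*,\qquad LU_t\le\frac1\lambda .
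$$

All three hold for $t\le0$. If they hold before time $t$, the triangle inequality gives

$$
\|g_t\|\le\sqrt L+\frac1\lambda\cdot\frac{\sqrt L}{1-1/\lambda}
=\frac{\sqrt L}{1-1/\lambda}\le\sqrt L\Big(1+\frac1\ell\Big).
$$

Since $\kappa\ell^3\ge\max(8,\ell^3)\ge3\ell+\tfrac32$, it follows that

$$
1+\frac{\|g_t\|^2/L-1}{\kappa}\le1+\frac{2\ell+1}{\kappa\ell^2}\le1+\frac{2\ell}3\le\lambda^{2/3}.
$$

So $\lambda_t\ge\lambda^{2/3}$, and (6) gives $a_t/\sigma_t\ge\sqrt{\pi/2}\,\lambda_tm_*\ge y$. Therefore $m_t\ge m_*$ and $LU_t\le\lambda e^{-y^2/2}=1/\lambda$. ∎

*Remark.* The covariances $\alpha\langle e_s+U_sg_s,\ e_{s'}+U_{s'}g_{s'}\rangle$ obey the Yanai–Kim recursion except in its cross terms. There that recursion has the indicator of $1\le s'-s\le L$ in place of $\langle e_s,g_{s'}\rangle$, which also counts indirect paths. For given susceptibilities, its cross-talk variance therefore lies between $\alpha L$ and $\alpha\|g_t\|^2$. The proof above needs only these two bounds, so it applies to that recursion as well.

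## 3 Synaptic Pruning

We now fix the connecting rate at $1/L$.

### 3.1 Random Pruning

Take $f(z)=z$, and let $b=L$ with probability $1/L$ and $b=0$ otherwise. Then $\kappa=L$, and (5) becomes

$$
\frac2\pi\exp\big(-4L^{-1/3}\big)\le\alpha_C\le\frac2\pi .
$$

Hence $\alpha_C\to2/\pi$, which is the first law in (1).

### 3.2 Systematic Pruning

Choose the threshold $\theta$ by $\Pr(|Z|>\theta)=1/L$. Take $b=1$ and

$$
f(z)=\frac zK\,\mathbf 1_{\{|z|>\theta\}},\qquad
K=E\big[Z^2\mathbf 1_{\{|Z|>\theta\}}\big]=\sqrt{\frac2\pi}\,\theta e^{-\theta^2/2}+\frac1L .
$$

Dividing all weights by $K$ does not change the dynamics. Here $\kappa=1/K$.

The Gaussian tail estimate $1/L\sim\sqrt{2/\pi}\,\theta^{-1}e^{-\theta^2/2}$ gives

$$
L/\kappa=LK\sim\theta^2\sim2\ln L .
$$

In particular $\kappa\to\infty$, so (5) yields $\alpha_C\sim(4/\pi)\ln L$. This is the second law in (1).

## 4 Conclusions

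For the model of Section 2.1, the storage capacity is asymptotic to $2L/(\pi\kappa)$ whenever the noise factor $\kappa$ tends to infinity, uniformly in $L$. The two laws of Miyoshi and Okada are the cases $\kappa=L$ and $\kappa\sim L/(2\ln L)$. We have not addressed the numerical findings of [5], such as the curves for finite $L$ and the constant $0.195$ for the unpruned network.

## Appendix A: Derivation of the Gaussian Law for a Polynomial Network

In both appendices, $\alpha$, $L$, $b$, $f$ and a final time $\tau\ge1$ are fixed. Distances between pattern indices are cyclic.

Let $T=p^{-1/2}\sum_{k\in\mathbb Z_p}\eta_k$ with independent fair signs $\eta_k$, and expand

$$
f(T)=\sum_{S\subseteq\mathbb Z_p}F_S\prod_{k\in S}\eta_k .
$$

The coefficient $F_S$ depends only on $|S|$, and $F_\emptyset=0$. The function $f$ is almost everywhere continuous and grows at most linearly. So Parseval's identity and the central limit theorem give

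$$
\sum_SF_S^2\to Ef(Z)^2,\qquad F_S^2\le C\binom p{|S|}^{-1},\qquad
\sqrt p\,F_{\{k\}}=E[Tf(T)]\to1. \tag{7}
$$

In this notation,

$$
J_{ij}^{t-s}=\frac{\sqrt p}N\,b_{ij}^{t-s}\sum_SF_S\prod_{k\in S}\xi_i^{t+k}\xi_j^{s+k}.
$$

Let $J^{ts}[\mathcal S]$ be this matrix with the sum restricted to a family $\mathcal S$ and with zero diagonal.

Fix integers $D\ge1$ and $w\ge\tau+L$. Let $\mathcal G$ consist of the sets of size at most $D$ whose elements satisfy $|k|>2w$ and are more than $\sqrt p$ apart. The patterns with $|\mu|\le w$ do not occur in $J^{ts}[\mathcal G]$, and we call them *reserved*.

The family $\mathcal G$ contains a fraction $1-o(1)$ of the sets of each size up to $D$. Also, $\sum_{|S|\le D}F_S^2$ is the squared norm of the projection of $f(T)$ on the span of $1,T,\dots,T^D$, and this converges to its Gaussian counterpart. Thus the limit

$$
\tilde\kappa=\lim_{N\to\infty}E[b^2]\sum_{S\in\mathcal G}F_S^2\ \ge1
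$$

exists, and $\tilde\kappa\to\kappa$ as $D\to\infty$.

Given odd polynomials $P_1,\dots,P_\tau$, define the *polynomial network* by $\tilde x^t=\xi^t$ for $t\le0$ and

$$
h^t=\sum_sJ^{ts}[\mathcal G]\,\tilde x^s,\qquad \tilde x^t_i=P_t(a_t\xi_i^t+h_i^t),
$$

with $a_t$ from (3). Its order parameters start from $q_t=1$, $\tilde U_t=0$, $\tilde g_t=0$ for $t\le0$ and continue by

$$
\tilde g_t=\sum_s(\sqrt{q_s}\,e_s+\tilde U_s\tilde g_s),\qquad
\tilde\sigma_t^2=\alpha\Big((\tilde\kappa-1)\sum_sq_s+\|\tilde g_t\|^2\Big),
$$

$$
V_t=a_t\xi+\tilde\sigma_tZ,\qquad q_t=EP_t(V_t)^2,\qquad\tilde U_t=EP_t'(V_t).
$$

Here $\xi$ is a fair sign independent of $Z$.

**Lemma A.** *Let $\chi_i$ be the product of $\xi_i^\mu$ over a fixed, possibly empty, set of reserved patterns. For $1\le t\le\tau$ and every integer $n\ge0$,*

$$
\frac1N\sum_i\chi_i(h_i^t)^n\to E[\chi_1]\,E(\tilde\sigma_tZ)^n\quad\text{in }L^2 .
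$$

*Proof.* We first compute the mean, which equals $E[\chi_1(h_1^t)^n]$.

**1. Expansion.** Repeated substitution writes $\chi_1(h_1^t)^n$ as a sum over labelings of finitely many rooted trees. The root has time $t$ and $n$ children. Each child is between $1$ and $L$ steps earlier than its parent.

A non-root vertex of time $s$ stands for a monomial of $\tilde x^s$. It carries a power of the reserved bit $\xi^s$ and has one child for each factor $h^s$. Since $\tilde x^s$ is odd in $(\xi^s,h^s)$,

$$
\text{the degree of a non-root vertex has the parity of its power of }\xi^s. \tag{8}
$$

Each edge has a specified number $r\le D$ of *strands*, with $r\ge1$. A labeling assigns a neuron to each vertex, with adjacent neurons distinct. It also assigns an index $k$ to each strand, so that the indices on an edge form a set in $\mathcal G$. We divide by $r!$ to account for their order. The two ends of a strand carry the bits $\xi_i^{s+k}$ and $\xi_j^{s'+k}$, where $(i,s)$ and $(j,s')$ are the neurons and times of its endpoints. By (7), an edge with $r$ strands has weight $O(N^{-(1+r)/2})$.

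A term has nonzero mean only if its strand ends can be paired so that partners carry the same bit. Fix one of the finitely many pairings. Merge vertices that hold paired ends. This gives a connected multigraph $Q$, whose vertices we call *nodes*.

The paired strands form closed *loops*. One index in a loop determines all the others, and they differ by $O(1)$. By the separation in $\mathcal G$, a loop uses no edge twice. Its length $n_\gamma$ is at least $2$, because adjacent neurons are distinct.

**2. Counting.** Let $Q$ have $v$ nodes and $e$ edges. There is one free label for each non-root node and one for each loop. So the pairing contributes $O(N^\Delta)$, where

$$
\Delta=v-1-\frac e2-\sum_{\text{loops }\gamma}\frac{n_\gamma-2}2 .
$$

Build $Q$ from its isolated nodes by adding one loop at a time. A loop that brings $\nu$ new edges lowers the number of components by at most

$$
\max(\nu-1,0)\ \le\ \frac\nu2+\frac{n_\gamma-2}2 ,
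$$

since its last new edge, if there is one, closes a cycle. Summing over the loops gives $\Delta\le0$.

If $\Delta=0$, each loop is either a new cycle through $n_\gamma$ different components or a repeated cycle of length two. Hence $Q$ is a *cactus*: each edge lies on exactly one cycle. Every loop follows a cycle, and only cycles of length two can carry several loops.

Up to $o(1)$, we may keep only these pairings. We may also keep only the labelings in which distinct nodes have distinct neurons and distinct loops have indices more than $\sqrt p$ apart. Every strand bit then occurs exactly twice, so no term is counted under two pairings.

**3. Paired ends have equal times.** Call the node of a cycle nearest the root its *top*. We argue by induction, starting with the cycles farthest from the root.

Let $z$ be a non-top node of a cycle, and fix a time $s$. For a nonzero mean, the reserved bit $\xi^s$ must have even total power at $z$. By (8), an even number of edge ends at $z$ have time $s$. The cycles with top $z$ supply an even number of these, by induction. So the two remaining edge ends at $z$ have the same time.

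Partners have equal values of $s+k$. The index $k$ is therefore constant along each loop of the cycle, and the two times agree at the top as well.

**4. Summation.** Each node now has a single time. A tree path from the root descends in time, and it first reaches a non-top node of a cycle along that cycle. Thus the top is the only local maximum of time on the cycle. The cycle consists of two descending paths from its top to a common *bottom*.

Each non-root vertex has exactly one parent. So an intermediate node of either path is one tree vertex, and the bottom is two. Conversely, every system of cycles of this shape occurs, with one free index for each loop.

We sum over the labels, using (7). A cycle of length $j\ge3$ gives

$$
N^{j-1}p\,\big(\sqrt p\,F_{\{k\}}/N\big)^j(1+o(1))\to\alpha .
$$

The edges of a cycle of length two share their variable $b$ and their set $S$. Summed over $S$, they give $\alpha\tilde\kappa$ in the limit.

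Let $\omega_t$ be the total limiting weight of the cycles that start from two given factors $h^t$, including everything attached at their non-top nodes. Suppose that $\omega_s=\tilde\sigma_s^2$ for $1\le s<t$. Summing over all ways to pair $j$ factors $h^s$ then gives $E(\tilde\sigma_sZ)^j$.

- At an intermediate node of time $s$, one factor $h^s$ of $P_s$ continues the path and the others are paired. This gives $EP_s'(V_s)=\tilde U_s$.
- At a bottom of time $s$, all factors $h^s$ of $P_s^2$ are paired. This gives $q_s$.

For $s\le0$ these weights are $0$ and $1$, as defined.

Now $\langle e_s,\tilde g_t\rangle$ is $\sqrt{q_s}$ times the sum, over descending paths from $t$ to $s$, of the product of the intermediate $\tilde U$'s. Summing over pairs of paths, and correcting for the cycles of length two, we obtain

$$
\omega_t=\alpha\|\tilde g_t\|^2+\alpha(\tilde\kappa-1)\sum_sq_s=\tilde\sigma_t^2 .
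$$

Pairing the $n$ factors at the root gives the stated mean.

**5. Variance.** Expand the variance over pairs of labeled trees. Terms with no common neuron are independent. Otherwise, glue the two trees at a common neuron. A nonzero covariance requires a pairing of the strand ends, and the bound $\Delta\le0$ used only connectedness. No root label is now fixed, so these terms total $O(N)$. After division by $N^2$, the variance is $O(1/N)$. ∎

## Appendix B: Derivation of the Macroscopic Equations for the Original Network

Write $|x|_r=(N^{-1}\sum_i|x_i|^r)^{1/r}$ and $|A|=\sup_{|x|_2\le1}|Ax|_1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We use two textbook facts.

- An $N\times O(N)$ matrix $M$ with independent, centered, uniformly bounded entries satisfies $E\|M\|^2=O(N)$ [16, Theorem 4.4.5].
- Let $r_i$ be independent integrable random vectors and $\epsilon_i$ independent fair signs. For $x$ ranging over a bounded set, symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] give

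$$
E\sup_x\sum_i|r_i\cdot x|\le\sup_x\sum_iE|r_i\cdot x|+4E\sup_x\Big|\sum_i\epsilon_i\,r_i\cdot x\Big|. \tag{9}
$$

**Lemma B.** *Suppose $\mathbb Z_p\notin\mathcal S$, and put*

$$
\rho(\mathcal S)=\sum_{S\in\mathcal S}F_S^2+p\max_{S\in\mathcal S}F_S^2 .
$$

*Then $\rho\le C$ and $E|J^{ts}[\mathcal S]|\le C\rho^{1/4}$, where $C$ depends only on $\alpha$, $b$ and $f$.*

*Proof.* The first bound follows from (7). A matrix with zero diagonal is four times the average of its restrictions to $I\times I^c$ over all sets $I$ of neurons. It therefore suffices to bound one such restriction.

Given the patterns on $I^c$, its rows are independent. Each has second-moment matrix $(p/N^2)\Gamma$, where

$$
\Gamma=\sum_{S\in\mathcal S}F_S^2\big(v_Sv_S^{\top}+(E[b^2]-1)\,\mathrm{Id}\big),\qquad
v_S=\Big(\prod_{k\in S}\xi_j^{s+k}\Big)_{j\notin I}.
$$

By (9) and Cauchy–Schwarz, the conditional mean of its norm $|\cdot|$ is at most

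$$
(\alpha\|\Gamma\|)^{1/2}+4(\alpha\operatorname{tr}\Gamma/N)^{1/2}\le5(\alpha\|\Gamma\|)^{1/2}.
$$

The terms $F_S^2v_Sv_S^\top$ with $|S|=1$ sum to a matrix of norm at most $(\rho/p)\|\Xi\|^2$, where $\Xi=(\xi_j^\mu)$. The same holds for $|S|=p-1$, since passing to complements only multiplies the rows of $\Xi$ by signs.

The rest of $\Gamma$ has diagonal entries $O(\rho)$. By orthogonality and (7), each of its off-diagonal entries has mean square

$$
\sum_{S\in\mathcal S,\ 2\le|S|\le p-2}F_S^4=O(\rho/p^2).
$$

Bounding the off-diagonal part by its Frobenius norm gives $E\|\Gamma\|=O(\rho+\sqrt\rho)=O(\sqrt\rho)$. ∎

*Proof of the Proposition.* For $\varepsilon>0$ take $D=\lceil1/\varepsilon\rceil$. Choose odd polynomials $P_1,\dots,P_\tau$ in turn so that

$$
E\big(P_t(V_t)-\operatorname{sgn}V_t\big)^2\le\varepsilon .
$$

This is possible because $V_t$ is a symmetric mixture of two Gaussians, determined by the earlier choices. The choices do not depend on $w$. Integration by parts gives $\tilde\sigma_t\tilde U_t=E[ZP_t(V_t)]$. So induction on $t$ shows that, as $\varepsilon\to0$,

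$$
\tilde g_t\to g_t,\quad\tilde\sigma_t\to\sigma_t>0,\quad q_t\to1,\quad
\tilde U_t\to U_t,\quad E[\xi P_t(V_t)]\to m_t. \tag{10}
$$

Call a quantity *negligible* if it tends to zero in probability when first $N\to\infty$ and then $\varepsilon\to0$. Put $\psi_j=\prod_\mu\xi_j^\mu$. We prove two statements by induction on $t\le\tau$.

**(i)** For every fixed $w\ge\tau+L$, the distance $|x^t-\tilde x^t|_2$ is negligible.

**(ii)** In probability, $N^{-1}\xi^{t+k}\cdot x^t\to m_t\delta_{k0}$ for every fixed $k$, and $N^{-1}\psi\cdot x^t\to0$.

Both are immediate for $t\le0$.

For $t\ge1$, (i) implies (ii). For the first limit, take $w\ge|t+k|$ and apply Lemma A and (10). For the second, note that $\psi$ has the factor $\xi^{\tau+1}$, which the polynomial network never uses. Hence $\psi$ is a vector of independent fair signs, independent of $\tilde x^t$.

It remains to deduce (i) from the two statements at earlier times. Let $\mathcal K$ consist of $\mathbb Z_p$ and the singletons $\{k\}$ with $|k|\le2w$. Let $\mathcal R$ consist of all sets outside $\mathcal G\cup\mathcal K$. Diagonal weights may be ignored, since $E|J_{ii}^d|=O(N^{-1/2})$. With $\tilde u^t=a_t\xi^t+h^t$, we have

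$$
u^t-\tilde u^t=\sum_s\Big(J^{ts}[\mathcal G](x^s-\tilde x^s)+J^{ts}[\mathcal R]x^s+\big(J^{ts}[\mathcal K]x^s-m_s\xi^t\big)\Big).
$$

We show that each of the three terms is negligible in $|\cdot|_1$.

For the first term, this follows from Lemma B and (i).

For the second, $\mathcal R$ contains no singleton and contains every set of size $p-1$. So (7) gives

$$
\rho(\mathcal R)\le2\sum_{S\in\mathcal R}F_S^2+O(1/p)\le2(\kappa-\tilde\kappa)+o(1),
$$

and Lemma B applies.

For the third, we first check that $\sqrt p\,F_S=O(1)$ on $\mathcal K$. For singletons this is (7). For the full set,

$$
F_{\mathbb Z_p}=\sum_j(-1)^j\,2^{-p}\binom pj f\Big(\frac{p-2j}{\sqrt p}\Big).
$$

The linear part of $f$ contributes zero. The binomial weights are unimodal with maximum $O(p^{-1/2})$. So what remains is an alternating sum of a sequence whose maximum and total variation are $O(p^{-1/2})$, and the sum has that order too.

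The matrix $(b_{ij}-1)$ has expected norm $O(\sqrt N)$. In each of the finitely many terms of $J^{ts}[\mathcal K]$ we may therefore replace $b_{ij}$ by $1$ and restore the diagonal. Up to a vanishing error, $J^{ts}[\mathcal K]x^s$ becomes

$$
\sum_{|k|\le2w}\frac{\xi^{s+k}\cdot x^s}N\,\xi^{t+k}+\sqrt p\,F_{\mathbb Z_p}\frac{\psi\cdot x^s}N\,\psi .
$$

By (ii), this differs negligibly from $m_s\xi^t$.

Thus $|u^t-\tilde u^t|_1$ is negligible. By Lemma A, $\tilde u_1^t$ converges to $V_t$ in all moments, and hence in law. For any $\delta>0$, the fraction of neurons with $\operatorname{sgn}u_i^t\ne\operatorname{sgn}\tilde u_i^t$ is at most

$$
N^{-1}\#\{i:|\tilde u_i^t|\le\delta\}+|u^t-\tilde u^t|_1/\delta .
$$

The first term has limiting mean at most $\delta/\tilde\sigma_t$. Since $\delta$ is arbitrary, $|x^t-\operatorname{sgn}\tilde u^t|_2$ is negligible. Finally,

$$
E|\operatorname{sgn}\tilde u^t-\tilde x^t|_2^2\to E\big(\operatorname{sgn}V_t-P_t(V_t)\big)^2\le\varepsilon .
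$$

This proves (i). Statement (ii) with $k=0$ is the Proposition. ∎
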